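\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\BB}{\underline{\mathfrak{B}}}
\newcommand{\DM}{\operatorname{DM}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\leth}{\le_{\theta}}

\title{Completing Interval Factors of Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koyda and Stumme factorize a finite lattice by collapsing each of $k$ disjoint
intervals to a point. Even when the factor is an ordered set, it need not be a
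lattice. The smallest lattice containing such an ordered factor is its
Dedekind--MacNeille completion, and we determine how large this completion can be.
For fixed $k$ and lattices with at most $n$ elements, the maximum is
$\Theta(n^{2^k})$. It remains of this order if the lattice is required to be
distributive, and also if every interval is required to have two elements. For
Boolean lattices the exponent is the binary logarithm of the $k$-th Dedekind number.
Our main result concerns \emph{pure} intervals, each of which yields a lattice when
collapsed on its own. For a fixed number $k$ of them, the maximum is
$\Theta(n^{2^{\lfloor k/2\rfloor}})$. We also show that fewer than $\log_2 n$
two-element intervals, not necessarily pure, can force a completion with
$2^{\Omega(n/\sqrt{\log n})}$ elements.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A large lattice $L$ can be made easier to read by treating some of its intervals as
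single elements. Koyda and Stumme~\cite{KS} call this an \emph{implosion}.
Congruences and tolerances may identify much more than the chosen intervals, so they
factorize by the \emph{interval relation} $\theta$, which identifies two distinct
elements only if they lie in the same chosen interval. The factor $L/\theta$ is an
ordered set unless the intervals form a cycle. It may, however, lack suprema and
infima. To obtain a lattice without further identifications or comparabilities, one
has to admit new elements.

\begin{definition}
\label{def:exact}
Let $S_1,\dots,S_k$ be pairwise disjoint intervals of a lattice $L$, and let $\leth$
be the smallest preorder on $L$ that contains $\le$ and all sets $S_i\times S_i$. An
\emph{exact implosion} of these intervals is a map $f$ from $L$ into a lattice $V$
such that $f(x)\le f(y)\Leftrightarrow x\leth y$ for all $x,y\in L$.
\end{definition}

The smallest possible $V$ is the Dedekind--MacNeille completion $\DM(L/\theta)$. For
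a single \emph{pure} interval it is $L/\theta$ itself, so the lattice does not grow.
This is the case to which Koyda and Stumme restrict their method in order to obtain
lattices. We determine what it costs to lift this restriction. For fixed $k$, the
largest completion of an ordered factor of a lattice with at most $n$ elements has
$\Theta(n^e)$ elements, with $e$ as in Table~\ref{tab:exponents}. The lower bounds
hold for every exact implosion, however it is constructed. In particular, a single
pure interval is the only entry of the table with a linear bound.

\begin{table}[ht]
\centering
\begin{tabular}{lllccccc}
\toprule
lattice & intervals & exponent $e$ & $k=1$ & $2$ & $3$ & $4$ & $5$\\
\midrule
arbitrary & arbitrary, or two-element & $2^k$ & 2 & 4 & 8 & 16 & 32\\
distributive & arbitrary & $2^k$ & 2 & 4 & 8 & 16 & 32\\
Boolean & arbitrary & $\log_2 D_k$ & 1.58 & 2.58 & 4.32 & 7.39 & 12.89\\
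arbitrary & pure, or pure two-element & $2^{\lfloor k/2\rfloor}$ & 1 & 2 & 2 & 4 & 4\\
\bottomrule
\end{tabular}
\caption{The growth exponent of $|\DM(L/\theta)|$ for $k$ intervals. $D_k$ is the
$k$-th Dedekind number, and the values in its row are rounded.}
\label{tab:exponents}
\end{table}

Section~\ref{sec:foundations} fixes the notation and Section~\ref{sec:related}
reviews earlier work. In Section~\ref{sec:arbitrary} we compare the completion with a
lattice of order-preserving maps. This gives the exponent for every prescribed order
among the intervals, and for Boolean lattices. Section~\ref{sec:pure} proves the main
result, Theorem~\ref{thm:main}, on pure intervals. Its upper bound comes from
piercing a family of intervals of $L$ with few points. Its lower bound comes from a
construction in Formal Concept Analysis (FCA), which also supplies all examples with
two-element intervals.

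\textbf{Throughout, all structures are finite.} We assume $k\ge1$, and the constants
hidden in $\Theta$ may depend on $k$.

\section{Foundations}
\label{sec:foundations}

We write $[k]\coloneqq\{1,\dots,k\}$. In an ordered set, a \emph{filter} is an upward
closed subset and an \emph{ideal} is a downward closed subset; both may be empty. The
filter and the ideal generated by $x$ are $[x)$ and $(x]$. The filters of an ordered
set $Q$, ordered by inclusion, form the lattice $\Fil(Q)$. For a lattice $V$ and an
ordered set $P$, we denote by $V^P$ the lattice of order-preserving maps $P\to V$
under the pointwise order.

For $x\le y$ in a lattice, $[x,y]\coloneqq[x)\cap(y]$ is an \emph{interval}. Two
intervals satisfy
\begin{equation}
\label{eq:meet}
[x_1,y_1]\cap[x_2,y_2]\ne\emptyset\iff x_1\le y_2\text{ and }x_2\le y_1 .
\end{equation}
Hence pairwise intersecting intervals have a common element, namely the supremum of
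their lower ends. We call this the \emph{Helly property}.

For FCA we follow~\cite{GW}. A \emph{formal context} $\K=(G,M,I)$ has a set $G$ of
objects, a set $M$ of attributes and an incidence relation $I\subseteq G\times M$.
For $A\subseteq G$, let $A'$ be the set of attributes common to all objects in $A$,
and define $B'$ for $B\subseteq M$ dually. A \emph{concept} is a pair $(A,B)$ with
$A'=B$ and $B'=A$. It is determined by its \emph{extent} $A$ and also by its
\emph{intent} $B$. Inclusion of extents orders the concepts as a lattice $\BB(\K)$.
The concepts $\gamma g\coloneqq(g'',g')$ and $\mu m\coloneqq(m',m'')$ satisfy
$\gamma g\le\mu m\Leftrightarrow(g,m)\in I$. The \emph{Dedekind--MacNeille
completion} of an ordered set $P$ is $\DM(P)\coloneqq\BB(P,P,\le)$. It contains a
copy of $P$, and it order-embeds into every lattice into which $P$
order-embeds~\cite{MacNeille}, \cite[Theorem~4]{GW}.

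The next notions are from~\cite{KS}. Let $S_i=[u_i,v_i]$, $i\in[k]$, be pairwise
disjoint intervals of a lattice $L$. They generate the \emph{interval relation}
$\theta$, whose classes are the $S_i$ and the remaining singletons. The preorder
$\leth$ of Definition~\ref{def:exact} induces a preorder on $L/\theta$, which is the
one used in~\cite[Lemma~5.11]{KS}. If it is an order, $\theta$ is called
\emph{order-preserving}. A \emph{Penrose crown} of order $l\ge2$ consists of pairwise
disjoint intervals $[x_1,y_1],\dots,[x_l,y_l]$ with
$x_1\le y_2,\dots,x_{l-1}\le y_l$ and $x_l\le y_1$. The relation $\theta$ is
order-preserving if and only if no Penrose crown can be formed from
$S_1,\dots,S_k$~\cite[Theorem~5.15]{KS}. An interval is \emph{nested} if it belongs
to some Penrose crown of order~$3$ in $L$, and \emph{pure} otherwise. Purity is
unchanged when the order of $L$ is reversed.

For an order-preserving $\theta$ we identify $\DM(L/\theta)$ with $\BB(L,L,\leth)$.
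The two contexts involved differ only by repeated rows and columns.

\begin{definition}
The \emph{type} of $S_1,\dots,S_k$ is $Q\coloneqq([k],\preceq)$, where $\preceq$ is
the transitive closure of $\{(i,j)\mid u_i\le v_j\}$. For $x,y\in L$, let $T(x)$ be
the filter of $Q$ generated by $\{i\mid x\le v_i\}$, and let $Z(y)$ be the ideal of
$Q$ generated by $\{i\mid u_i\le y\}$.
\end{definition}

By the theorem just quoted, $\theta$ is order-preserving exactly if $\preceq$ is an
order. Note that $x\le v_i$ for every minimal element $i$ of $T(x)$, and that
$u_i\le y$ for every maximal element $i$ of $Z(y)$.

\begin{lemma}
\label{lem:order}
For $x,y\in L$ we have $x\leth y$ if and only if $x\le y$ or
$T(x)\cap Z(y)\ne\emptyset$.
\end{lemma}

\begin{proof}
The preorder $\leth$ is generated by $\le$ and the pairs $(v_i,u_i)$. So $x\leth y$
holds if and only if $x\le y$ or there are $i_1,\dots,i_l$ with $x\le v_{i_1}$,
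$u_{i_1}\le v_{i_2}$, \dots, $u_{i_l}\le y$. The latter says that $x\le v_i$ and
$u_j\le y$ for some $i\preceq j$, which is equivalent to
$T(x)\cap Z(y)\ne\emptyset$.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is that of Koyda and Stumme. They prove that the factor by one
interval is a lattice exactly if the interval is pure, and they exhibit two pure
intervals whose common factor is not a lattice~\cite[Section~5.3]{KS}. For one
interval they obtain $\DM(L/\theta)$ as the concept lattice of an \emph{enrichment}
of $(L,L,\le)$, in which a rectangle of incidences is
added~\cite[Section~5.4]{KS}. They do not estimate the size of the completion, and we
know of no later estimate.

Several other ways of reducing a lattice need no completion. Factors by congruences
are lattices, and Cz\'edli~\cite{Czedli} showed the same for tolerances. Felde and
Koyda~\cite{FK} remove suitable intervals instead of collapsing them and obtain
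sublattices. For congruences of ordered sets, whose classes are intervals with
order-preserving projections to both ends, Reading~\cite{Reading} proved that the
completion of the factor is a factor of the completion. Interval relations do not
have to satisfy this condition on the projections.

It is known in FCA that simplifying a context can enlarge its concept lattice.
Kwuida, Kuitch\'e and Temgoua~\cite{KKT} show that merging two attributes can create
a number of new concepts that is exponential in the number of attributes. As they
also show, one new attribute at most doubles the number of concepts, so in terms of
the size of the lattice this growth is linear. Albano and Chornomaz~\cite{AC} bound
the number of concepts in terms of the number of objects and the largest
contranominal scale. Our bounds use only the size of the original lattice and the
chosen intervals.

Two known ideas enter our constructions. The incidence~\eqref{eq:product} below is a
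direct product of contexts, as in Wille's theory of tensor
products~\cite{Wille,GW}; the task here is to produce it by an implosion. The test
for purity in Lemma~\ref{lem:intervals} is a form of the description of nested
intervals by crowns and Boolean subcontexts in~\cite[Sections~5.3 and~5.4]{KS}. We
prove what we need in both cases.

\section{Imploding Arbitrary Intervals}
\label{sec:arbitrary}

This section bounds the completion from both sides by lattices of order-preserving
maps on $\Fil(Q)$.

\subsection{Lattices of Order-preserving Maps}

\begin{theorem}
\label{thm:embed}
Let $\theta$ be an order-preserving interval relation on a lattice $L$, generated by
intervals of type $Q$. Then $\DM(L/\theta)$ order-embeds into $L^{\Fil(Q)}$. In
particular, $|\DM(L/\theta)|\le|L|^{|\Fil(Q)|}$.
\end{theorem}

\begin{proof}
To a concept $(A,B)$ of $(L,L,\leth)$ assign the map
\[
\beta_B\colon\Fil(Q)\to L,\qquad
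F\mapsto\bigwedge\{y\in B\mid F\cap Z(y)=\emptyset\}.
\]
It is order-preserving, because a larger $F$ admits fewer elements $y$. An element
$x$ lies in $A$ if and only if $x\leth y$ for all $y\in B$. By Lemma~\ref{lem:order}
this is equivalent to $x\le\beta_B(T(x))$. Hence $\beta_{B_1}\le\beta_{B_2}$ implies
$A_1\subseteq A_2$. Conversely, $A_1\subseteq A_2$ implies $B_1\supseteq B_2$ and
thus $\beta_{B_1}\le\beta_{B_2}$.
\end{proof}

There is a converse, for which a given lattice only has to be multiplied by a Boolean
lattice of size $4^k$.

\begin{theorem}
\label{thm:product}
Let $V$ be a lattice and $Q=([k],\preceq)$ an ordered set. Then
$L\coloneqq V\times\Pow(Q)\times\Pow(Q)$ has $k$ pairwise disjoint intervals of type
$Q$ such that $V^{\Fil(Q)}$ order-embeds into $\DM(L/\theta)$.
\end{theorem}

\begin{proof}
Let $0$ and $1$ be the bounds of $V$. For $i\in Q$ put
\[
u_i\coloneqq\bigl(0,\,(i],\,Q\setminus[i)\bigr),\qquad
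v_i\coloneqq\bigl(1,\,(i],\,Q\setminus[i)\bigr).
\]
Then $u_i\le v_j\Leftrightarrow i\preceq j$, so the intervals $[u_i,v_i]$ are
pairwise disjoint and have type $Q$. For $c\in V$ and $F\in\Fil(Q)$ put
\[
x_{c,F}\coloneqq(c,\,\emptyset,\,Q\setminus F),\qquad
y_{c,F}\coloneqq(c,\,Q\setminus F,\,Q).
\]
We have $x_{c,F}\le v_i\Leftrightarrow i\in F$ and
$u_i\le y_{c,F}\Leftrightarrow i\notin F$. Thus $T(x_{c,F})=F$ and
$Z(y_{c,F})=Q\setminus F$. For $c,d\in V$ and $E,F\in\Fil(Q)$, Lemma~\ref{lem:order}
gives
\begin{equation}
\label{eq:product}
x_{c,E}\leth y_{d,F}\iff c\le d\text{ or }E\not\subseteq F .
\end{equation}
For $\varphi\in V^{\Fil(Q)}$ let $\hat\varphi$ be the supremum in $\DM(L/\theta)$ of
the classes of all $x_{\varphi(F),F}$. Clearly $\varphi\le\psi$ implies
$\hat\varphi\le\hat\psi$. Now assume $\hat\varphi\le\hat\psi$ and let $F\in\Fil(Q)$.
Since $\psi$ is order-preserving, \eqref{eq:product} shows that the class of
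$y_{\psi(F),F}$ lies above $\hat\psi$. Hence $x_{\varphi(F),F}\leth y_{\psi(F),F}$,
and \eqref{eq:product} yields $\varphi(F)\le\psi(F)$.
\end{proof}

\subsection{Distributive and Boolean Lattices}

\begin{corollary}
\label{cor:type}
Let $Q$ be an ordered set with $k$ elements and $e$ filters, and let $n\ge e4^k$.
Over all lattices $L$ with $|L|\le n$ and all families of disjoint intervals of type
$Q$,
\[
\left\lfloor\frac{n}{e4^k}\right\rfloor^{e}\le\max|\DM(L/\theta)|\le n^{e}.
\]
The same holds over all distributive lattices. In particular, in both classes the
maximum over all order-preserving relations generated by $k$ intervals is
$\Theta(n^{2^k})$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:embed}. Let $t\coloneqq\lfloor n/(e4^k)\rfloor$
and apply Theorem~\ref{thm:product} to a chain $V$ with $et$ elements. The lattice
$L$ is distributive and $|L|\le n$. Cut $V$ into $e$ consecutive segments of $t$
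elements, and list $\Fil(Q)$ in a linear extension $F_1,\dots,F_e$. Each of the $t^e$
maps that send $F_j$ into the $j$-th segment for all $j$ is order-preserving.
Finally, $e\le2^k$, with equality for an antichain.
\end{proof}

The \emph{Dedekind number} $D_k$ is the number of antichains in $\Pow([k])$. For
$k=1,\dots,5$ its values are $3$, $6$, $20$, $168$ and $7581$.

\begin{corollary}
\label{cor:boolean}
Let $L$ be the Boolean lattice with $n=2^d$ elements, where $d\ge2k$. Over all
order-preserving relations on $L$ generated by $k$ intervals,
\[
D_k^{\,d-2k}\le\max|\DM(L/\theta)|\le D_k^{\,d}=n^{\log_2D_k}.
\]
\end{corollary}

\begin{proof}
An order-preserving map from $\Fil(Q)$ into a Boolean lattice with $j$ atoms is a
$j$-tuple of order-preserving maps into the two-element chain. The latter maps
correspond to the antichains of $\Fil(Q)\subseteq\Pow([k])$. There are at most $D_k$
of these, and exactly $D_k$ if $Q$ is an antichain. Now use Theorem~\ref{thm:embed}
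with $j=d$ and Theorem~\ref{thm:product} with $j=d-2k$.
\end{proof}

\section{Imploding Pure Intervals}
\label{sec:pure}

We now show that purity lowers the exponent from $2^k$ to exactly
$2^{\lfloor k/2\rfloor}$. We use the following variant of the criterion for nested
intervals in~\cite[Section~5.3]{KS}.

\begin{lemma}
\label{lem:pure}
An interval $[u,v]$ of a lattice is pure if and only if
\[
w\le v\text{ and }x\not\le v\quad\Longrightarrow\quad
u\le x\vee w\ \text{ or }\ w\le x\vee u
\]
holds for all elements $w,x$.
\end{lemma}

\begin{proof}
By~\eqref{eq:meet}, intervals $[u,v]$, $[x,z]$, $[w,y]$ form a Penrose crown in this
order if and only if
\[
u\le z,\quad x\le y,\quad w\le v,\qquad x\not\le v,\quad w\not\le z,\quad u\not\le y.
\]
If these relations hold, then $x\vee w\le y$ and $x\vee u\le z$, so the implication
fails for $w$ and $x$. If the implication fails for $w$ and $x$, then the relations
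hold with $y\coloneqq x\vee w$ and $z\coloneqq x\vee u$.
\end{proof}

\subsection{Links of a Concept}
\label{sec:links}

In Sections~\ref{sec:links} and~\ref{sec:piercing}, $\theta$ is an order-preserving
interval relation on a lattice $L$, generated by $k$ pure intervals of type $Q$. A
concept always means a concept of $(L,L,\leth)$. We want to describe each concept by
few elements of $L$. For this we look at the pairs in it whose comparability is not
accounted for by an imploded interval.

\begin{definition}
Let $(A,B)$ be a concept. If $x\in A$ and $y\in B$ satisfy $T(x)\cap Z(y)=\emptyset$,
then $x\le y$ by Lemma~\ref{lem:order}, and we call the interval $[x,y]$ of $L$ a
\emph{link} of $(A,B)$. For a link $a=[x_a,y_a]$ we write $T_a\coloneqq T(x_a)$ and
$Z_a\coloneqq Z(y_a)$. A subset of $L$ \emph{pierces} a family of links if it meets
each of them.
\end{definition}

Any two links $a,b$ of the same concept satisfy $x_a\leth y_b$. Therefore
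\begin{equation}
\label{eq:links}
T_a\cap Z_b=\emptyset\quad\Longrightarrow\quad x_a\le y_b .
\end{equation}

\begin{lemma}
\label{lem:count}
Let $p\ge1$. If the links of each concept can be pierced by at most $p$ elements,
then $|\DM(L/\theta)|\le 2^{2^{p+k}}\,|L|^p$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_p$, not necessarily distinct, pierce the links of $(A,B)$. The
\emph{pattern} of $y\in L$ records which of $z_1,\dots,z_p,u_1,\dots,u_k$ lie below
$y$. Let $y\in B$, let $\tilde y$ have the same pattern, and let $x\in A$. Note that
$Z(\tilde y)=Z(y)$. If $T(x)$ meets $Z(y)$, then $x\leth\tilde y$. Otherwise $[x,y]$
is a link, so $x\le z_j\le y$ for some $j$, and then $x\le z_j\le\tilde y$. Hence
$\tilde y\in B$.

Thus $B$ is determined by the tuple $(z_1,\dots,z_p)$ and a subset of the $2^{p+k}$
patterns.
\end{proof}

Purity restricts the ways in which two links can be disjoint.

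\begin{definition}
Two links $a,b$ of a concept are \emph{close} if $T_a\cap Z_b$ and $T_b\cap Z_a$ are
antichains of $Q$, possibly empty.
\end{definition}

\begin{lemma}
\label{lem:close}
Let $a$ and $b$ be links of a concept that are close and disjoint. Then:
\begin{itemize}
\item[i)] $T_a\cap Z_b$ and $T_b\cap Z_a$ are both nonempty.
\item[ii)] No element is minimal in both $T_a$ and $T_b$, and no element is maximal
in both $Z_a$ and $Z_b$.
\item[iii)] Every link $c$ of the concept satisfies
$Z_c\cap(T_a\cup T_b)\ne\emptyset$.
\item[iv)] No link of the concept meets both $a$ and $b$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{eq:meet} and symmetry we may assume $x_a\not\le y_b$. By~\eqref{eq:links}
there is an $i\in T_a\cap Z_b$. Since $T_a$ is a filter, $Z_b$ is an ideal and their
intersection is an antichain, $i$ is minimal in $T_a$ and maximal in $Z_b$. Moreover
$i\notin Z_a$ and $i\notin T_b$, as $a$ and $b$ are links. Hence
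\[
x_a\le v_i,\qquad u_i\le y_b,\qquad u_i\not\le y_a,\qquad x_b\not\le v_i .
\]
We claim that
\begin{equation}
\label{eq:key}
u_i\le x_a\vee x_b\qquad\text{and}\qquad y_a\wedge y_b\le v_i .
\end{equation}
Apply Lemma~\ref{lem:pure} to $S_i$ with $w=x_a$ and $x=x_b$. The alternative
$x_a\le x_b\vee u_i$ would give $x_a\le y_b$, so the first inequality holds. If the
second one failed, we could apply the lemma with $w=x_a$ and $x=y_a\wedge y_b$. It
would give $u_i\le x\vee x_a\le y_a$ or $x_a\le x\vee u_i\le y_b$, and both are
false. This proves~\eqref{eq:key}.

i) If $x_b\le y_a$, then $x_b\le y_a\wedge y_b\le v_i$, which is false. So
$T_b\cap Z_a\ne\emptyset$ by~\eqref{eq:links}.

ii) Let $j$ be minimal in both $T_a$ and $T_b$. Then $u_i\le x_a\vee x_b\le v_j$, so
$i\preceq j$. Minimality in $T_a$ gives $i=j\in T_b$, a contradiction. Let $j$ be
maximal in both $Z_a$ and $Z_b$. Then $u_j\le y_a\wedge y_b\le v_i$, so $j\preceq i$.
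Maximality in $Z_b$ gives $i=j\in Z_a$, a contradiction.

iii) If the intersection were empty, \eqref{eq:links} and~\eqref{eq:key} would give
$u_i\le x_a\vee x_b\le y_c$. Then $i\in Z_c\cap T_a$, a contradiction.

iv) If $c$ meets $a$ and $b$, then $x_c\le y_a\wedge y_b\le v_i$ and
$u_i\le x_a\vee x_b\le y_c$. So $i\in T_c\cap Z_c$, which is impossible for a link.
\end{proof}

\subsection{Piercing the Links}
\label{sec:piercing}

The next lemma is the central step. A three-element chain of $Q$ lets us discard two
intervals at the cost of a factor~$2$. When no such chain is left, we sort the links
into pairwise intersecting families by means of Lemma~\ref{lem:close}.

\begin{lemma}
\label{lem:pierce}
The links of any concept can be pierced by at most $2^{\lfloor k/2\rfloor}$ elements.
\end{lemma}

\begin{proof}
Fix a concept. Let $F$ be a filter and $J$ an ideal of $Q$ with $F\cap J=\emptyset$,
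and let $\mathcal L(F,J)$ be the family of links $a$ with
$Z_a\cap F=\emptyset=T_a\cap J$. Put $P\coloneqq Q\setminus(F\cup J)$ and
$s\coloneqq\lfloor|P|/2\rfloor$. We show by induction on $|P|$ that $\mathcal L(F,J)$
can be pierced by at most $2^s$ elements. The lemma is the case $F=J=\emptyset$.

Suppose that $P$ contains a three-element chain with middle element $q$. Every link
$a$ has $q\notin Z_a$ or $q\notin T_a$. Hence
\[
\mathcal L(F,J)=\mathcal L\bigl(F\cup[q),\,J\bigr)\cup
\mathcal L\bigl(F,\,J\cup(q]\bigr).
\]
In both new pairs the filter and the ideal are disjoint, and $P$ loses at least two
elements. By induction, $2\cdot2^{s-1}$ elements suffice.

From now on, $P$ contains no three-element chain and all links are taken from
$\mathcal L(F,J)$. For such links, $T_a\cap Z_b\subseteq P$. Since $F$ is a filter, a
minimal element of $T_a\cap P=T_a\setminus F$ is minimal in $T_a$. Dually, a maximal
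element of $Z_a\cap P$ is maximal in $Z_a$. So closeness is unchanged and
Lemma~\ref{lem:close} stays true if all sets $T_a$ and $Z_a$ are replaced by their
intersections with $P$. We make this replacement, and i)--iv) below refer to that
lemma.

Partition $P$ into the set $X$ of elements that have a larger element in $P$, the set
$Y$ of elements that have a smaller element in $P$, and the set $R$ of isolated
elements. The elements of $X\cup R$ are minimal in $P$, and those of $Y\cup R$ are
maximal. Reversing the order of $L$ reverses $Q$ and interchanges the roles of $T$
and $Z$, of $F$ and $J$, and of $X$ and $Y$. We may therefore assume $|X|\le|Y|$, so
that $|X|\le s$.

For $C\subseteq X$ let $N(C)$ be the set of elements of $Y$ above some element of
$C$. The \emph{color} of a link $a$ is $C_a\coloneqq T_a\cap X$. Note that
$N(C_a)\subseteq T_a$. If $T_a\cap Z_b$ contains elements $i\prec j$, then
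$j\in N(C_a)$ and $j\notin T_b$. Consequently,
\begin{equation}
\label{eq:close}
N(C_a)\subseteq T_b\text{ and }N(C_b)\subseteq T_a
\quad\Longrightarrow\quad a\text{ and }b\text{ are close}.
\end{equation}
Together with ii) this gives
\begin{equation}
\label{eq:color}
N(C_a)=N(C_b)\text{ and }C_a\cap C_b\ne\emptyset
\quad\Longrightarrow\quad a\cap b\ne\emptyset .
\end{equation}
By the Helly property, the links of any one nonempty color are pierced by a single
element. The links of color $\emptyset$ are pairwise close by~\eqref{eq:close}. By
iv), having a common element is an equivalence relation on them. Let $r$ be the
number of its classes. Each class is pierced by a single element, so
\begin{equation}
\label{eq:total}
2^{|X|}+(r-1)
\end{equation}
elements suffice in total. This settles the case $r\le1$.

Let $r\ge2$. Choose a link from each class, and denote the sets of these links by
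$T_1,\dots,T_r$ and $Z_1,\dots,Z_r$. Each $T_j$ lies in the antichain $Y\cup R$ of
maximal elements of $P$. By ii), the sets $T_j$ are pairwise disjoint, and so are the
sets $Z_j\setminus X$. By i), $T_j$ meets $Z_l\setminus X$ for every $l\ne j$. Hence
\begin{equation}
\label{eq:r}
|T_j|\ge r-1\ \text{ for all }j,\qquad\text{and}\qquad r(r-1)\le|Y\cup R| .
\end{equation}

If $|X|<s$, then $2(r-1)\le r(r-1)\le2s+1$ yields $r-1\le s\le2^{s-1}$, so the
number~\eqref{eq:total} is at most $2^s$. We are left with $|X|=s$. Then
$2\le|Y\cup R|\le s+1$ and $|Y|\ge s$, so $s\ge1$ and $|R|\le1$. We have to save
$r-1$ of the elements counted in~\eqref{eq:total}.

\emph{Case 1: Two of the sets $T_j$, say $T_1$ and $T_2$, lie in $Y$.} Below each
element of $T_1\cup T_2$ choose an element of $X$. This gives a nonempty set
$C\subseteq X$ with $T_1\cup T_2\subseteq N(C)$. We have $|C|\le s-(r-2)$. This is
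trivial for $r=2$, and for $r\ge3$ it follows from~\eqref{eq:r}:
\[
|C|\le|T_1\cup T_2|\le s+1-(r-2)(r-1)\le s-(r-2).
\]
A link $c$ with $C_c\supseteq C$ would satisfy $T_1\cup T_2\subseteq T_c$ and hence
$Z_c\cap(T_1\cup T_2)=\emptyset$, contrary to iii). So at least $2^{r-2}\ge r-1$
nonempty colors do not occur.

\emph{Case 2: At most one of the sets $T_j$ lies in $Y$.} At most one of them meets
$R$. Hence $r=2$, $R=\{q\}$ for some $q$, and $|Y|=s$. We have to save one element.

If $N(X\setminus\{i\})=Y$ for some $i\in X$, then $X\setminus\{i\}\ne\emptyset$. By
\eqref{eq:color}, the links of the two colors $X$ and $X\setminus\{i\}$ intersect
pairwise, so one element serves both colors.

Otherwise, for each $i\in X$ some element of $Y$ lies above $i$ and above no other
element of $X$. These $s$ elements exhaust $Y$, so $N$ is a bijection from $\Pow(X)$
to $\Pow(Y)$. For each nonempty $C\subseteq X$, add to the links of color $C$ all
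links $a$ with $T_a=N(C)$. Let $a$ be an added link and $b$ any link of the enlarged
family. They are close by~\eqref{eq:close}, and $T_a\subseteq T_b$ gives
$T_a\cap Z_b=\emptyset$. By i) they intersect. So each of the $2^s-1$ enlarged
families is still pierced by one element. Every remaining link $a$ has color
$\emptyset$ and satisfies $T_a=\emptyset$ or $q\in T_a$. By i) and ii), these links
intersect pairwise, and one more element pierces them.
\end{proof}

\begin{corollary}
\label{cor:upper}
Let $\theta$ be an order-preserving interval relation on a lattice $L$, generated by
$k$ pure intervals, and let $p\coloneqq2^{\lfloor k/2\rfloor}$. Then
$|\DM(L/\theta)|\le2^{2^{p+k}}\,|L|^{p}$.
\end{corollary}

\subsection{Context Construction for the Lower Bound}

We first reach the exponent $2^\ell$ with $\ell$ two-element intervals. We then
replace each of them by two pure intervals that have the same effect together.

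\begin{definition}
\label{def:context}
Let $\ell\ge1$ and $t\ge2$. Let $\HH\subseteq\Pow([\ell])$ be such that every
$i\in[\ell]$ lies in some but not all members of $\HH$. The context $\K(\HH,t)$ has
objects $g_i$ and $x_{F,\alpha}$ and attributes $m_i$ and $y_{F,\alpha}$, for
$i\in[\ell]$, $F\in\HH$ and $\alpha\in[t]$. Its incidences are
\begin{align*}
&(g_i,m_i)\ \text{ for all }i, &
&(x_{F,\alpha},m_i)\ \text{ for }i\in F,\\
&(g_i,y_{F,\alpha})\ \text{ for }i\notin F, &
&(x_{E,\alpha},y_{F,\beta})\ \text{ for }E\subsetneq F\text{ or }(E,\alpha)=(F,\beta).
\end{align*}
The \emph{subdivided context} $\K^*(\HH,t)$ has, for each $i$, a further object
$g_i^*$ and a further attribute $m_i^*$. In it, the incidence $(g_i,m_i)$ is replaced
by the three incidences $(g_i^*,m_i)$, $(g_i^*,m_i^*)$ and $(g_i,m_i^*)$.
\end{definition}

We call the $x_{F,\alpha}$ \emph{$x$-objects} and the $y_{F,\alpha}$
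\emph{$y$-attributes}. Since $i\in E\setminus F$ excludes $E\subseteq F$, both
contexts satisfy
\begin{equation}
\label{eq:gap}
(x_{E,\alpha},m_i)\in I\text{ and }(g_i,y_{F,\beta})\in I
\quad\Longrightarrow\quad(x_{E,\alpha},y_{F,\beta})\notin I .
\end{equation}

\begin{lemma}
\label{lem:intervals}
\leavevmode
\begin{itemize}
\item[i)] In $\BB(\K(\HH,t))$, the $\ell$ intervals $[\gamma g_i,\mu m_i]$ are
pairwise disjoint and have two elements each. Their type is an antichain.
\item[ii)] In $\BB(\K^*(\HH,t))$, the $2\ell$ intervals $[\gamma g_i^*,\mu m_i]$ and
$[\gamma g_i,\mu m_i^*]$ are pairwise disjoint and pure, and they have two elements
each. Their type is a disjoint union of $\ell$ two-element chains.
\item[iii)] In both cases, the relation $\theta$ generated on the concept lattice $L$
is order-preserving, and $|\DM(L/\theta)|\ge t^{|\HH|}$.
\end{itemize}
\end{lemma}

\begin{proof}
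i) We have $\gamma g_i\le\mu m_j$ only for $i=j$. This gives the disjointness and the
type. A concept $(A,B)$ in the $i$-th interval satisfies $g_i\in A\subseteq m_i'$ and
$m_i\in B\subseteq g_i'$. By~\eqref{eq:gap}, $A=\{g_i\}$ or $B=\{m_i\}$, so the
concept is $\gamma g_i$ or $\mu m_i$. These two differ by~\eqref{eq:gap}, as $m_i'$
contains an $x$-object and $g_i'$ contains a $y$-attribute.

ii) The only relations from the lower end of one interval to the upper end of another
are $\gamma g_i^*\le\mu m_i^*$. This gives the disjointness and the type, in which
$[\gamma g_i^*,\mu m_i]$ lies below $[\gamma g_i,\mu m_i^*]$. A concept in
$[\gamma g_i^*,\mu m_i]$ has the intent $\{m_i,m_i^*\}$ or $\{m_i\}$. Both occur,
since some $x$-object has $m_i$ and none has $m_i^*$. Dually, the extents in
$[\gamma g_i,\mu m_i^*]$ are $\{g_i\}$ and $\{g_i,g_i^*\}$.

Suppose that one of these intervals, say $[\gamma g,\mu m]$, is nested. By
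Lemma~\ref{lem:pure} there are concepts $w\le\mu m$ and $z\not\le\mu m$ with
$\gamma g\not\le z\vee w$ and $w\not\le z\vee\gamma g$. So we can choose
\begin{itemize}
\item an object $h_1$ in the extent of $z$ with $(h_1,m)\notin I$,
\item an attribute $n_1$ in the intent of $z\vee w$ with $(g,n_1)\notin I$, and
\item an object $h_2$ in the extent of $w$ and an attribute $n_2$ in the intent of
$z\vee\gamma g$ with $(h_2,n_2)\notin I$.
\end{itemize}
Then $g,m,h_2,n_1,h_1,n_2$ is a cycle in the bipartite graph of $I$; the three
non-incidences show that its six vertices are distinct. Since $g_i^*$ and $m_i^*$
have degree two, a cycle through the edge $(g,m)$ contains the whole path
$m_i,g_i^*,m_i^*,g_i$ for the respective $i$. The other two vertices are an
$x$-object that has $m_i$ and a $y$-attribute of $g_i$, and they are incident. This
contradicts~\eqref{eq:gap}.

iii) Both types are ordered sets, so $\theta$ is order-preserving. In both cases,
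$T(\gamma x_{E,\alpha})$ corresponds to all intervals with index $i\in E$, and
$Z(\mu y_{F,\beta})$ corresponds to all intervals with index $i\notin F$. These sets
meet exactly if $E\not\subseteq F$. With Lemma~\ref{lem:order} and the definition of
$I$ we get
\[
\gamma x_{E,\alpha}\leth\mu y_{F,\beta}\iff E\ne F\text{ or }\alpha=\beta .
\]
For a map $\varphi\colon\HH\to[t]$, take the concept of $(L,L,\leth)$ generated by
the objects $\gamma x_{F,\varphi(F)}$, $F\in\HH$. Its intent contains
$\mu y_{F,\beta}$ if and only if $\beta=\varphi(F)$. So these $t^{|\HH|}$ concepts
are distinct.
\end{proof}

Before the implosion, the number of concepts is only linear in $t$.

\begin{lemma}
\label{lem:size}
\leavevmode
\begin{itemize}
\item[i)] $\K(\HH,t)$ and $\K^*(\HH,t)$ each have at most
$2^{2\ell+|\HH|}\,(1+t|\HH|)$ concepts.
\item[ii)] If $\HH$ is an antichain, then $\K(\HH,t)$ has at most
$2^{\ell+1}+2t|\HH|$ concepts.
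\end{itemize}
\end{lemma}

\begin{proof}
i) Let $(A,B)$ be a concept and $G_F\coloneqq\{x_{F,\alpha}\mid\alpha\in[t]\}$. Only
the attributes $y_{F,\alpha}$ distinguish between objects of $G_F$. So $A\cap G_F$ is
empty or equal to $G_F$, unless $A\cap G_F=\{x_{F,\alpha}\}$ and $y_{F,\alpha}\in B$
for some $\alpha$. This exception occurs for at most one set, since two distinct such
sets $E,F$ would satisfy $E\subsetneq F$ and $F\subsetneq E$. Hence $A$ consists of
some of the sets $G_F$, some of the at most $2\ell$ objects $g_i,g_i^*$, and at most
one further $x$-object.

ii) At most $2^\ell$ extents contain no $x$-object, and at most $2^\ell$ intents
contain no $y$-attribute. As $\HH$ is an antichain, every other concept $(A,B)$ has
$x_{F,\alpha}\in A$ and $y_{F,\alpha}\in B$ for some pair $(F,\alpha)$. Then
$A\subseteq\{x_{F,\alpha}\}\cup\{g_i\mid i\notin F\}$ and
$B\subseteq\{y_{F,\alpha}\}\cup\{m_j\mid j\in F\}$. None of these $g_i$ has one of
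these $m_j$. So $A=\{x_{F,\alpha}\}$ or $B=\{y_{F,\alpha}\}$, which leaves at most
two concepts for each pair.
\end{proof}

\begin{example}
\label{ex:one}
Let $\ell=1$ and $\HH=\{\emptyset,\{1\}\}$; see Figure~\ref{fig:context}. The intents
of $\K(\HH,t)$ are the $2t+1$ object intents, the $2t+1$ singletons, the set of all
$y_{\{1\},\alpha}$, the empty set and the full set. So the lattice has $n=4t+5$
elements. Imploding $[\gamma g_1,\mu m_1]$ identifies one pair of neighbors and adds
the incidences marked by $\bullet$. The resulting table is a subcontext of
$(L,L,\leth)$. On the $x$-objects and $y$-attributes it is the direct sum of two
contexts $([t],[t],=)$, each of which has $t+2$ concepts. Hence every exact implosion
needs at least $(t+2)^2=(n+3)^2/16$ elements.
\end{example}

\begin{figure}[ht]
\centering
$\begin{array}{l|c|cc|cc}
 & m_1 & y_{\emptyset,1} & y_{\emptyset,2} & y_{\{1\},1} & y_{\{1\},2}\\ \hline
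g_1 & \times & \times & \times & & \\ \hline
x_{\emptyset,1} & & \times & & \times & \times\\
x_{\emptyset,2} & & & \times & \times & \times\\ \hline
x_{\{1\},1} & \times & \bullet & \bullet & \times & \\
x_{\{1\},2} & \times & \bullet & \bullet & & \times
\end{array}$
\caption{The context of Example~\ref{ex:one} for $t=2$ (crosses) and the incidences
created by the implosion (bullets).}
\label{fig:context}
\end{figure}

\begin{theorem}
\label{thm:main}
Fix $k\ge1$, and consider lattices $L$ with at most $n$ elements and order-preserving
interval relations $\theta$ on $L$ that are generated by $k$ intervals.
\begin{itemize}
\item[i)] If the intervals are required to be pure, the maximum of $|\DM(L/\theta)|$
is $\Theta\bigl(n^{2^{\lfloor k/2\rfloor}}\bigr)$. The same holds if they are
required to be pure and to have two elements each.
\item[ii)] If the intervals are only required to have two elements each, the maximum
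is $\Theta\bigl(n^{2^k}\bigr)$.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds are Corollary~\ref{cor:upper} and Theorem~\ref{thm:embed}. For the
lower bounds let $\HH=\Pow([\ell])$ with $\ell$ fixed. By Lemma~\ref{lem:size}, for
large $n$ we can choose $t=\Theta(n)$ such that both contexts have at most $n-2$
concepts. Lemma~\ref{lem:intervals} then gives completions with at least $t^{2^\ell}$
elements. Using $\K(\HH,t)$ with $\ell=k$ proves ii), and using $\K^*(\HH,t)$ proves
i) for $k=2\ell$.

For $k=2\ell+1\ge3$, put two new elements $u<v$ above the top of $\BB(\K^*(\HH,t))$
and take $[u,v]$ as the last interval. By Lemma~\ref{lem:pure} it is pure, since no
$x$ satisfies $x\not\le v$. The old intervals stay pure, since a new element $x$ lies
above every old element $w$. The type gains a greatest element and remains an ordered
set. The old factor is a suborder of the new one, so the completion does not shrink.
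For $k=1$, implode the two greatest elements of an $n$-element chain.
\end{proof}

The construction also applies when $k$ grows with $n$.

\begin{corollary}
\label{cor:log}
For every $k\ge2$ there is a lattice $L$ with at most $2^{k+2}$ elements and an
order-preserving relation $\theta$, generated by $k$ two-element intervals, with
\[
|\DM(L/\theta)|\ge2^{\binom{k}{\lfloor k/2\rfloor}} .
\]
In particular, $\lfloor\log_2n\rfloor-2$ such intervals in a lattice with at most $n$
elements can force a completion with $2^{\Omega(n/\sqrt{\log n})}$ elements.
\end{corollary}

\begin{proof}
Take $\K(\HH,2)$ with $\ell=k$, where $\HH$ consists of all subsets of $[k]$ of size
$\lfloor k/2\rfloor$. Since $|\HH|\le2^{k-1}$, Lemma~\ref{lem:size} gives
$|L|\le2^{k+2}$, and Lemma~\ref{lem:intervals} gives the lower bound. The last
statement follows from $\binom{k}{\lfloor k/2\rfloor}=\Omega(2^k/\sqrt k)$.
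\end{proof}

By Theorem~\ref{thm:embed}, a completion of this size requires
$2^k\log_2n=\Omega(n/\sqrt{\log n})$, that is, $k\ge\log_2n-O(\log\log n)$. So the
number of intervals in Corollary~\ref{cor:log} is asymptotically the least possible.

\section{Discussion and Conclusion}
\label{sec:discussion}

An interval factor never has more elements than the original lattice, but the
smallest lattice that contains it can be far larger. For a fixed number of intervals
with an ordered factor, we determined this growth up to constant factors. For
arbitrary intervals, the exponent is the number of filters of the order among them.
It ranges from $k+1$ for a chain to $2^k$ for an antichain. Neither distributivity of
the lattice nor the restriction to two-element intervals lowers the worst case $2^k$.

Purity does lower it, to $2^{\lfloor k/2\rfloor}$. In the worst case, $2\ell$ or
$2\ell+1$ pure intervals thus cost as much as $\ell$ arbitrary ones. Already for two
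pure intervals, a method that always returns a lattice of linear size cannot be an
exact implosion.

We have not determined the leading constants. For one interval, Example~\ref{ex:one}
and Theorem~\ref{thm:embed} place the maximum between $(1/16-o(1))n^2$ and $n^2$. The
constant in Corollary~\ref{cor:upper} grows very quickly with $k$, so the behavior of
about $\log n$ pure intervals remains open. So does the exponent for pure intervals
in distributive lattices.

\end{document}
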